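# Separation of Solutions and Lipschitzian Stability of Potential Variational Systems

Claude

*Autonomous unpublished manuscript*

The paper compares two stability properties of solution maps to variational systems generated by potentials: the Lipschitz-like (Aubin) property and the existence of a single-valued Lipschitzian localization. For potentials with a lower curvature bound on a Banach space, we prove that two distinct solutions of a Lipschitz-like system can be driven apart at a linear rate depending only on that bound. For prox-regular and subdifferentially continuous potentials on $\mathbb R^n$, it follows that the two properties differ locally only on a set of Hausdorff dimension less than $n$. We then show that they coincide in arbitrary Banach spaces, with no compactness assumption, in two cases. The first is that of amply parameterized variational inequalities with symmetric derivative, over any closed convex set, at a solution with zero multiplier. The second is that of stationary points of tilted $C^2$ functions on $C^2$-cone reducible sets. In Hilbert spaces the first case is characterized by a positivity condition, and the exact Lipschitzian bound of the linearized system is computed at the vertex of any closed convex cone.

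*Keywords:* Variational analysis, Lipschitz-like property, strong regularity, critical values, variational inequalities in Banach spaces

*2020 Mathematics Subject Classification:* 49J53, 49J40, 49K40, 90C31

## 1. Introduction

We study parametric generalized equations

$$0\in f(x,y)+Q(y) \tag{1}$$

with a single-valued *base* $f$ and a set-valued *field* $Q$ acting between Banach spaces, and their *solution maps*

$$S(x):=\{y\mid 0\in f(x,y)+Q(y)\}. \tag{2}$$

Two notions of Lipschitzian stability are commonly applied to (2). The *Lipschitz-like* property of Aubin [1] requires every nearby solution to survive a change of the parameter, with a proportional displacement. The *strong regularity* of Robinson [18] also gives local uniqueness.

Mordukhovich [15] developed coderivative criteria for the first property in infinite dimensions. His characterization for general fields [15, Theorem 4.1] assumes that $Q$ is sequentially normally compact, which fails even for the zero field on an infinite-dimensional Hilbert space. His characterization for composite potentials [15, Theorem 4.5] assumes a finite-dimensional decision space. It is natural to ask what the Lipschitz-like property means for potential systems when no compactness is available, and how far it is from strong regularity.

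In finite dimensions much is known about the latter question. Dontchev and Rockafellar [7] proved that the two properties agree for variational inequalities over convex polyhedra. Klatte and Kummer [13] obtained uniqueness results for cone constraints, and second-order cone and semidefinite programs were treated at local minimizers in [5, 6]. Ma and Sun [14] used degree theory to prove the equivalence for all $C^2$-cone reducible convex sets in $\mathbb R^n$ and all smooth bases. They also showed that it fails for general convex sets. Gfrerer and Outrata [11] studied KKT maps in composite optimization, and Ouyang and Milzarek [16] gave a second subderivative criterion for definable prox-regular functions. In infinite dimensions the classical route to uniqueness is monotonicity, going back to Kenderov [12].

Our approach uses neither degree theory nor monotonicity of the system. We attach to each solution its *critical value* and follow the difference of these values for two solutions as the parameter moves. The formula for the derivative of a critical value is the classical envelope formula. Combined with the Lipschitz-like property, it gives the following results.

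- **Separation.** Let the potential have lower curvature bound $-\rho$ in the sense of (5) below. Then a Lipschitz-like solution map under tilt perturbations is either locally single-valued, or perturbations of size $r$ split its values by at least $r/\rho$ for every small $r$. This holds in any Banach space (Theorem 3.1 and Corollary 3.2).
- **Size of the branching set.** For a prox-regular and subdifferentially continuous potential on $\mathbb R^n$, the points with the Lipschitz-like property but without local uniqueness form, locally, a compact set of dimension less than $n$ (Theorem 3.4). No definability or second-order differentiability is assumed.
- **Equivalence without compactness.** In arbitrary Banach spaces the two properties agree for amply parameterized variational inequalities with symmetric derivative and zero multiplier. They also agree for sublinear composite potentials at points where the inner mapping vanishes and has surjective derivative, which includes $C^2$-cone reducible constraints (Theorems 4.1 and 4.2, Corollary 4.3).
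- **Explicit conditions.** For symmetric linear variational inequalities with zero multiplier in Hilbert spaces, we characterize stability without computing coderivatives. At the vertex of a cone, the criterion and the exact bound depend on the cone only through its closed span and its lineality space (Theorem 4.5 and Corollary 4.6).

Symmetry cannot be omitted in infinite dimensions; see Remark 4.7. Since we assume it, our results do not contain the nonsymmetric cases of [7, 14].

Section 2 collects definitions and the basic estimate for critical values. Section 3 proves the separation theorem and derives its finite-dimensional consequences. Section 4 treats variational inequalities and composite potentials.

All spaces are real Banach spaces. We write $\mathbb B_r(\bar y)$ for a closed ball and $\mathbb B$ for the closed unit ball. The decision space is $Y$, and $Z$ is a closed subspace of $Y^*$ such that

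$$\|y\|=\sup\{\langle z,y\rangle\mid z\in Z,\ \|z\|\le1\},\qquad y\in Y. \tag{3}$$

Besides $Z=Y^*$, this allows $Y=U\times V^*$ and $Z=U^*\times V$, as needed for KKT systems in nonreflexive spaces. For a convex set $\Omega\subset Y$ and $y\in\Omega$ put

$$N(y;\Omega):=\{v\in Z\mid \langle v,y'-y\rangle\le0\ \text{ for all } y'\in\Omega\},$$

and let $N(y;\Omega):=\emptyset$ for $y\notin\Omega$. A bounded linear operator $A\colon Y\to Z$ is *symmetric* if $\langle Ay,y'\rangle=\langle Ay',y\rangle$ for all $y,y'$.

## 2. Lipschitzian Properties and Critical Values

A set-valued mapping $S$ is *Lipschitz-like* around $(\bar q,\bar y)\in\operatorname{gph}S$ with modulus $\ell>0$ if, for some $\delta>0$,

$$S(q)\cap\mathbb B_\delta(\bar y)\subset S(q')+\ell\|q'-q\|\mathbb B\quad\text{for all } q,q'\in\mathbb B_\delta(\bar q). \tag{4}$$

The infimum of such moduli is the *exact bound* $\operatorname{lip}S(\bar q,\bar y)$. We say that $S$ has a *Lipschitzian localization* around $(\bar q,\bar y)$ if its graph coincides near this point with the graph of a single-valued Lipschitz continuous mapping defined on a neighborhood of $\bar q$.

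We use three standard facts; see [8, Chapters 3 and 5].

**(F1)** $S$ has a Lipschitzian localization around $(\bar q,\bar y)$ if and only if it is Lipschitz-like there and, for some $\varepsilon>0$, each set $S(q)\cap\mathbb B_\varepsilon(\bar y)$ with $q\in\mathbb B_\varepsilon(\bar q)$ has at most one element.

**(F2)** Let $G^{-1}$ have a Lipschitzian localization around $(0,\bar y)$ with constant $\kappa$. Let $r(x,y)$ be Lipschitz continuous around $(\bar x,\bar y)$, vanish there, and have a Lipschitz constant $\mu$ in $y$ with $\kappa\mu<1$. Then the solution map of $0\in r(x,y)+G(y)$ has a Lipschitzian localization around $(\bar x,\bar y)$.

**(F3)** Let $G$ have closed graph and let $m>0$. Suppose that for every $(y,z)\in\operatorname{gph}G$ in a neighborhood of $(\bar y,\bar z)\in\operatorname{gph}G$ and every $e$ in a neighborhood of zero there is $(y',z')\in\operatorname{gph}G$ with
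$$\|y'-y\|\le m\|e\|,\qquad \|z'-z-e\|\le\tfrac12\|e\|.$$
Then $G^{-1}$ is Lipschitz-like around $(\bar z,\bar y)$.

Fact (F2) is a form of Robinson's implicit function theorem. Fact (F3) is the Lyusternik–Graves iteration: apply the hypothesis to the successive residuals and sum a geometric series.

Given $\rho>0$, call $S\colon Z\rightrightarrows Y$ *$\rho$-potential* around $(\bar q,\bar y)$ if there are $\delta>0$ and a function $\psi$, finite at the points involved, such that

$$\psi(y')\ge\psi(y)+\langle q,y'-y\rangle-\frac\rho2\|y'-y\|^2 \tag{5}$$

for all $(q,y),(q',y')\in\operatorname{gph}S\cap\big(\mathbb B_\delta(\bar q)\times\mathbb B_\delta(\bar y)\big)$.

The solution map of $q\in\nabla h(y)+\partial\varphi(y)$ is $\rho$-potential if $\varphi$ is convex and $\nabla h$ is $\rho$-Lipschitzian. The mapping $(\partial\psi)^{-1}$ is $\rho$-potential for some $\rho$ if $\psi\colon\mathbb R^n\to\overline{\mathbb R}$ is prox-regular and subdifferentially continuous at $\bar y$ for $\bar q$. Here $\partial$ is the basic (limiting) subdifferential. The latter class contains the strongly amenable potentials of [15]; see [20, Section 13.F].

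For $y\in S(q)$ define
$$\omega(q,y):=\langle q,y\rangle-\psi(y).$$
Up to sign, this is the critical value of the tilted potential at the solution $y$.

**Lemma 2.1 (variation of critical values).** *Let $(q,y)$ and $(q',y')$ be as in* (5).

(i) *If $q'=q$, then $|\omega(q,y')-\omega(q,y)|\le\frac\rho2\|y'-y\|^2$.*

(ii) *If $\|y'-y\|\le\ell\|q'-q\|$, then, with $M:=\ell+\rho\ell^2/2$,*

$$|\omega(q',y')-\omega(q,y)-\langle q'-q,y\rangle|\le M\|q'-q\|^2. \tag{6}$$

**Proof.** The expression inside the absolute value in (6) equals $\langle q',y'-y\rangle-\psi(y')+\psi(y)$. By (5) it is at most
$$\langle q'-q,y'-y\rangle+\tfrac\rho2\|y'-y\|^2.$$
By (5) with the two points interchanged it is at least $-\frac\rho2\|y'-y\|^2$. Both assertions follow. $\square$

## 3. Separating Solutions and Estimating the Branching Set

By Lemma 2.1(ii), the difference of two critical values can be increased at a rate given by the distance between the solutions. By Lemma 2.1(i), that difference in turn keeps the solutions apart. The next theorem iterates these two observations.

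**Theorem 3.1 (linear separation of solutions).** *Let $S\colon Z\rightrightarrows Y$ satisfy* (4) *and* (5). *Let $y_1,y_2\in S(q)$ be distinct, and let $r>0$ satisfy*
$$\|q-\bar q\|+r\le\delta,\qquad \|y_i-\bar y\|+\ell r\le\delta,\quad i=1,2.$$
*Then for every $\theta\in(0,1)$ there are $q'\in\mathbb B_r(q)$ and $y_i'\in S(q')\cap\mathbb B_{\ell r}(y_i)$ such that*
$$\|y_1'-y_2'\|\ge\theta r/\rho.$$

**Proof.** To any two solutions $y_1,y_2\in S(q)$ assign the numbers
$$d:=\|y_1-y_2\|,\qquad w:=\omega(q,y_1)-\omega(q,y_2).$$
Label the given solutions so that $w\ge0$, and fix $\sigma\in(\theta,1)$.

A *step of length $\tau$* is the following operation. By (3), choose $e\in Z$ with $\|e\|\le1$ and $\langle e,y_1-y_2\rangle\ge\sigma d$. Replace $q$ by $q+\tau e$, and use (4) to replace each $y_i$ by a point of $S(q+\tau e)$ within distance $\ell\tau$ of it. As long as the total length of the steps is at most $r$, all points remain in the region where (4) and (5) apply. By (6), the new value of $w$ satisfies

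$$w^+\ge w+\sigma\tau d-2M\tau^2. \tag{7}$$

Make a first step of length $\tau_0>0$ so small that the resulting value $w_0$ is positive and
$$\sigma':=\frac{\theta r}{r-\tau_0}\in(0,\sigma).$$
Then make $k$ steps of length $\tau:=(r-\tau_0)/k$, where $k$ is so large that
$$(4\rho M+1)\tau\le2(\sigma-\sigma')\sqrt{2\rho w_0}.$$

Suppose that $w\ge w_0$ before one of these steps, and put $a:=\sqrt{2\rho w}$. Lemma 2.1(i) gives $\rho d\ge a$. Hence (7) and the choice of $k$ yield
$$2\rho w^+\ge a^2+2\sigma\tau a-4\rho M\tau^2\ge(a+\sigma'\tau)^2.$$
By induction, each step increases $a$ by at least $\sigma'\tau$. At the end,
$$\rho d\ge a\ge\sigma'k\tau=\theta r. \qquad\square$$

Note that the rate $1/\rho$ does not depend on the Lipschitzian modulus. To state the resulting alternative, put
$$\Delta(r):=\sup\big\{\|y_1-y_2\|\ \big|\ q\in\mathbb B_r(\bar q),\ \ y_1,y_2\in S(q)\cap\mathbb B_{\ell r}(\bar y)\big\}.$$

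**Corollary 3.2 (dichotomy for potential systems).** *Let $S$ be $\rho$-potential and Lipschitz-like with modulus $\ell$ around $(\bar q,\bar y)$. Then either $S$ has a Lipschitzian localization around this point, or $\Delta(r)\ge r/\rho$ for all sufficiently small $r>0$.*

**Proof.** Suppose there is no localization. By (F1), there are triples $(q,y_1,y_2)$ arbitrarily close to $(\bar q,\bar y,\bar y)$ with distinct $y_1,y_2\in S(q)$. Fix $r\le\delta/\max\{1,\ell\}$ and $\theta\in(0,1)$. Theorem 3.1, applied with radius $\theta r$ to a sufficiently close triple, gives $\Delta(r)\ge\theta^2r/\rho$. Let $\theta\uparrow1$. $\square$

Thus nonuniqueness is always visible at first order at the reference point. In finite dimensions this gives a pointbased criterion. Call $T$ a *tangent map* of $S$ at $(\bar q,\bar y)$ if $\operatorname{gph}T$ is the Painlevé–Kuratowski limit of $t_k^{-1}(\operatorname{gph}S-(\bar q,\bar y))$ for some sequence $t_k\downarrow0$.

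**Corollary 3.3 (one tangent map suffices).** *Let $S\colon\mathbb R^n\rightrightarrows\mathbb R^n$ be $\rho$-potential and Lipschitz-like around $(\bar q,\bar y)$. Then $S$ has a Lipschitzian localization there if and only if at least one of its tangent maps at this point is single-valued.*

**Proof.** Necessity follows from the Arzelà–Ascoli theorem. Suppose there is no localization, and let $T$ be any tangent map, with sequence $t_k$. Apply Corollary 3.2 with $r=t_k$, rescale, and pass to a convergent subsequence. This gives two points in one value of $T$ at distance at least $1/\rho$. $\square$

For the next theorem we need two published results.

The first is due to Poliquin and Rockafellar [17]; see also [20, Propositions 13.37 and 13.46]. Let $\psi$ be prox-regular and subdifferentially continuous at $\bar y$ for $\bar q$. Then, for small $\lambda>0$, the mapping $(q,y)\mapsto y+\lambda q$ is bi-Lipschitzian from a relative neighborhood of $(\bar q,\bar y)$ in $\operatorname{gph}(\partial\psi)^{-1}$ onto an open subset of $\mathbb R^n$.

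The second is the finite-dimensional case of the affine approximation theorem in [2]. Given $n,L,\varepsilon$, there is $\eta>0$ with the following property. If $F$ is an $L$-Lipschitzian mapping from a ball of radius $R$ in $\mathbb R^n$ to $\mathbb R^n$, then this ball contains a ball of radius $s\ge\eta R$ on which $F$ differs from an affine mapping by at most $\varepsilon s$.

**Theorem 3.4 (dimension of the branching set).** *Let $\psi\colon\mathbb R^n\to\overline{\mathbb R}$ be prox-regular and subdifferentially continuous at $\bar y$ for $\bar q$, and let $S:=(\partial\psi)^{-1}$ be Lipschitz-like around $(\bar q,\bar y)$. For sufficiently small $\gamma>0$, let $\Sigma$ consist of those points of*
$$\operatorname{gph}S\cap\big(\mathbb B_\gamma(\bar q)\times\mathbb B_\gamma(\bar y)\big)$$
*around which $S$ has no Lipschitzian localization. Then $\Sigma$ is compact and has Hausdorff dimension less than $n$.*

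*Consequently, for all $q\in\mathbb B_\gamma(\bar q)$ outside a compact set of dimension less than $n$, the set $S(q)\cap\mathbb B_\gamma(\bar y)$ is finite, and $S$ has a Lipschitzian localization at each of these solutions.*

**Proof.** Parameterize the graph by $\zeta=y+\lambda q$ and write $q=F(\zeta)$, with $F$ Lipschitz continuous. We work in a closed cube $D$ centered at $\bar y+\lambda\bar q$. Choose it so small that the parameterization, (4), and (5) apply to all points used below. Put $\kappa:=\ell+\lambda$ and fix
$$0<\varepsilon<\min\Big\{\frac1{4\kappa},\frac1{16\kappa^2\rho}\Big\}.$$

Take any ball of radius $R$ in $D$. It contains a ball $\mathbb B_s(\zeta_0)$ with $s\ge\eta R$ on which $F$ is within $\varepsilon s$ of an affine mapping. Let $T$ be the linear part of that mapping.

We first bound $T^{-1}$. Given a unit vector $e$, (4) provides $\zeta\in\mathbb B_s(\zeta_0)$ with $F(\zeta)=F(\zeta_0)+se/\kappa$. Hence
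$$s\|T^*e\|\ge\langle e,T(\zeta-\zeta_0)\rangle\ge\frac s\kappa-2\varepsilon s\ge\frac s{2\kappa}.$$
Since $T$ is a square matrix, it is invertible with $\|T^{-1}\|\le2\kappa$. It follows that

$$\zeta_1,\zeta_2\in\mathbb B_s(\zeta_0),\quad F(\zeta_1)=F(\zeta_2)\quad\Longrightarrow\quad\|\zeta_1-\zeta_2\|\le4\kappa\varepsilon s. \tag{8}$$

Suppose $F$ is not injective on $\mathbb B_{s/2}(\zeta_0)$. Apply Theorem 3.1 to two corresponding solutions, with $r=s/(2\kappa)$ and $\theta=1/2$. Each $\zeta_i$ moves by at most $\kappa r=s/2$, and $\zeta_1-\zeta_2=y_1-y_2$ on a fiber of $F$. We obtain two points of one fiber in $\mathbb B_s(\zeta_0)$ at distance at least $s/(4\kappa\rho)$. This contradicts (8).

Thus $F$ is injective on $\mathbb B_{s/2}(\zeta_0)$. By (F1), the interior of this ball contains no parameter of a point without a Lipschitzian localization.

It follows that there is an integer $m\ge2$ such that, when any subcube of $D$ is divided into $m^n$ equal cubes, at least one of them contains no such parameter. After $j$ subdivisions, the exceptional parameters are covered by $(m^n-1)^j$ cubes of side proportional to $m^{-j}$. Their Hausdorff dimension is therefore at most
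$$\frac{\log(m^n-1)}{\log m}<n.$$

For small $\gamma$, the part of the graph in the statement is compact and has its parameters in $D$. Having a Lipschitzian localization is a relatively open property on the graph, so $\Sigma$ is compact. Its projection to the $q$-space is compact and has dimension less than $n$. For $q$ outside this projection, $S(q)\cap\mathbb B_\gamma(\bar y)$ is compact and discrete, hence finite. $\square$

Suppose $\psi$ is prox-regular and subdifferentially continuous everywhere. A countable covering then shows that, for all $q$ outside a meager set of measure zero, the two stability properties agree at every solution. This differs from the Sard-type theorem of Drusvyatskiy, Ioffe, and Lewis [9], which gives strong regularity at almost all parameters for semialgebraic functions. As shown there, that conclusion fails even for convex functions on the line.

**Remark 3.5 (branching does occur).** On $\mathbb R^2$, let $\psi=r^2\cos3\vartheta$ in polar coordinates. Its gradient is Lipschitz continuous and equals, in complex notation,
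$$re^{i\vartheta}(2\cos3\vartheta-3i\sin3\vartheta).$$
The winding number is $-2$, and away from the origin
$$\det\nabla^2\psi=-14\cos^23\vartheta-9\sin^23\vartheta\le-9.$$
Thus $\nabla\psi$ is a double covering of the punctured plane with bounded inverse derivative. Its inverse is globally Lipschitzian as a set-valued mapping and branches at the origin.

Now take the potential $\sum_k\psi(y_k)$ on $\ell^2(\mathbb N;\mathbb R^2)$. Its solution map is again globally Lipschitzian. It has no single-valued localization anywhere, since branching can be produced in an arbitrarily remote coordinate. Hence in infinite dimensions the branching set can be the whole graph, and uniqueness has to come from the structure of the field.

## 4. Characterizations of Lipschitzian Stability without Compactness

We start with the linear variational inequality whose solution map is

$$S_A(q):=\{y\in Y\mid q\in Ay+N(y;\Omega)\},\qquad 0\in\Omega. \tag{9}$$

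At the reference point $(0,0)$ the *multiplier* $q-Ay$ is zero.

**Theorem 4.1 (uniqueness over arbitrary convex sets).** *Let $\Omega\subset Y$ be convex with $0\in\Omega$, and let $A\colon Y\to Z$ be symmetric. If $S_A$ is Lipschitz-like around $(0,0)$, then it has a Lipschitzian localization around this point.*

**Proof.** Inequality (5) holds on the whole graph with $\psi(y)=\frac12\langle Ay,y\rangle$ and any $\rho>\|A\|$. Let $\ell,\delta$ be as in (4), and put $\delta_1:=\delta/(2+2\|A\|)$.

*Step 1. If $y_0\in\Omega$, $y\in S_A(Ay_0)$, and $\|y\|\le\delta_1$, then $y=y_0$.*

Put $d:=y_0-y$, so that $Ad\in N(y;\Omega)$. Fix $e\in Z$ with $\|e\|\le1$. Since also $y\in S_A(Ay)$, for small $t>0$ there is $y_t\in S_A(Ay+te)$ with $\|y_t-y\|\le\ell t$. The corresponding multiplier
$$v_t:=te-A(y_t-y)\in N(y_t;\Omega)$$
has norm $O(t)$. By the symmetry of $A$,
$$t\langle e,d\rangle=\langle v_t,y_0-y_t\rangle+\langle Ad,y_t-y\rangle+\langle v_t,y_t-y\rangle.$$
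The first two terms on the right are nonpositive, and the third is $O(t^2)$. Thus $\langle e,d\rangle\le0$ for every such $e$, and $d=0$ by (3).

*Step 2. There is $\varepsilon>0$ such that $\omega(q,y_1)=\omega(q,y_2)$ whenever $\|q\|\le\varepsilon$ and $y_1,y_2\in S_A(q)\cap\varepsilon\mathbb B$.*

Put $v:=q-Ay_1\in N(y_1;\Omega)$. Fix an integer $k$ and set $q_j:=q-(j/k)v$ for $0\le j\le k$. Starting from $u_0:=y_2$, use (4) to choose
$$u_{j+1}\in S_A(q_{j+1}),\qquad\|u_{j+1}-u_j\|\le\ell\|v\|/k.$$
Since $\|v\|\le(1+\|A\|)\varepsilon$, all $q_j$ and $u_j$ have norm at most $\delta_1$ if $\varepsilon$ is small, independently of $k$. As $q_k=Ay_1$, Step 1 gives $u_k=y_1$.

Sum (6) along this chain and use $\langle v,u_j\rangle\le\langle v,y_1\rangle$, which holds because $u_j\in\Omega$. We get
$$\begin{aligned}\omega(q_k,y_1)-\omega(q,y_2)&\ge-\frac1k\sum_{j=0}^{k-1}\langle v,u_j\rangle-\frac{M\|v\|^2}k\\&\ge-\langle v,y_1\rangle-\frac{M\|v\|^2}k.\end{aligned}$$
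By definition, $\omega(q_k,y_1)=\omega(q,y_1)-\langle v,y_1\rangle$. Letting $k\to\infty$ gives $\omega(q,y_1)\ge\omega(q,y_2)$. Interchanging the two solutions gives equality.

*Step 3. Conclusion.*

Suppose $y_1,y_2\in S_A(q)$ are distinct and $q,y_1,y_2$ have norms less than $\varepsilon$. Their critical values agree by Step 2. By (7), one sufficiently short step produces two solutions in the same neighborhood with different critical values. This contradicts Step 2, and (F1) completes the proof. $\square$

We now pass to nonlinear bases. The surjectivity assumption below, known as *ample parameterization*, is the one used in [15, Theorem 4.1(i)].

**Theorem 4.2 (equivalence for parametric variational inequalities).** *Let $\Omega\subset Y$ be closed and convex with $\bar y\in\Omega$, and let $S$ be given by* (2) *with $Q=N(\cdot;\Omega)$. Suppose that $f\colon X\times Y\to Z$ is strictly differentiable at $(\bar x,\bar y)$, that $f(\bar x,\bar y)=0$, that $\nabla_xf(\bar x,\bar y)$ is surjective, and that $A:=\nabla_yf(\bar x,\bar y)$ is symmetric. Put*
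$$G(y):=A(y-\bar y)+N(y;\Omega).$$
*Then the following are equivalent:*

(a) *$S$ is Lipschitz-like around $(\bar x,\bar y)$.*

(b) *$G^{-1}$ is Lipschitz-like around $(0,\bar y)$.*

(c) *$G^{-1}$ has a Lipschitzian localization around $(0,\bar y)$, i.e., the system is strongly regular.*

(d) *$S$ has a Lipschitzian localization around $(\bar x,\bar y)$.*

**Proof.** Theorem 4.1 gives (b)$\Rightarrow$(c) after a translation. Fact (F2) with $r(x,y)=f(x,y)-A(y-\bar y)$ gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is immediate.

To prove (a)$\Rightarrow$(b), we verify (F3). The graph of $G$ is closed. Let $(y,z)\in\operatorname{gph}G$ be close to $(\bar y,0)$. The Lyusternik–Graves theorem, applied to $(x,y)\mapsto(f(x,y),y)$, provides $x$ close to $\bar x$ such that
$$f(x,y)=A(y-\bar y)-z.$$
Then $y\in S(x)$. Given a small $e\in Z$, choose $\xi\in X$ with $\nabla_xf(\bar x,\bar y)\xi=-e$ and $\|\xi\|\le m\|e\|$, where $m$ is independent of $e$. By (a), there is $y'\in S(x+\xi)$ with $\|y'-y\|\le\ell m\|e\|$. The point
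$$z':=A(y'-\bar y)-f(x+\xi,y')$$
belongs to $G(y')$, and
$$z'-z-e=-\big[f(x+\xi,y')-f(x,y)-\nabla f(\bar x,\bar y)(\xi,y'-y)\big].$$
By strict differentiability, this has norm at most $\|e\|/2$ once the neighborhoods are small enough. $\square$

Nonzero multipliers can be treated by including them in the decision variable. Let $U,V$ be Banach spaces, and let $\varphi\colon V\to(-\infty,\infty]$ be lower semicontinuous and sublinear with $\varphi(0)=0$.

Potentials $\varphi\circ g$ with $g$ of class $C^2$ and vanishing at the reference point are the decomposable functions of Shapiro [21]. If $\varphi$ is the indicator function of a cone and the derivative of $g$ is surjective, they describe the $C^2$-cone reducible constraints of [4, Definition 3.135].

**Corollary 4.3 (KKT systems and composite potentials).** *The following assertions hold.*

(i) *Let $h\colon X\times U\to\mathbb R$ and $g\colon X\times U\to V$ be of class $C^2$, and put $\mathcal L(x,u,\lambda):=h(x,u)+\langle\lambda,g(x,u)\rangle$. Let $(\bar x,\bar u,\bar\lambda)$ belong to the graph of*
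$$S_{\rm KKT}(x):=\{(u,\lambda)\in U\times V^*\mid\nabla_u\mathcal L(x,u,\lambda)=0,\ \ \lambda\in\partial\varphi(g(x,u))\}.$$
*Assume that $g(\bar x,\bar u)=0$ and that the derivative of $(\nabla_u\mathcal L,g)$ in $x$ is surjective at this point. Then $S_{\rm KKT}$ is Lipschitz-like around $(\bar x,\bar u,\bar\lambda)$ if and only if it has a Lipschitzian localization there.*

(ii) *Let $h\colon U\to\mathbb R$ and $g\colon U\to V$ be of class $C^2$, with $g(\bar u)=0$ and $\nabla g(\bar u)$ surjective. Let $\bar u\in S_0(0)$, where*
$$S_0(a):=\{u\in U\mid a\in\nabla h(u)+\nabla g(u)^*\partial\varphi(g(u))\},\qquad a\in U^*.$$
*Then $S_0$ is Lipschitz-like around $(0,\bar u)$ if and only if it has a Lipschitzian localization there.*

**Proof.** For (i), take $Y=U\times V^*$, $Z=U^*\times V$, and $C:=\partial\varphi(0)$. Since $\varphi$ is the support function of $C$, the inclusion $\lambda\in\partial\varphi(w)$ is equivalent to $w\in N(\lambda;C)$. The KKT system thus has the form (1) with
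$$f=-(\nabla_u\mathcal L,g),\qquad Q=N(\cdot;U\times C).$$
The base vanishes at the reference point. Its derivative in $(u,\lambda)$ is the Hessian of $-\mathcal L$, which is symmetric. Theorem 4.2 applies.

For (ii), the operators $\nabla g(u)^*$ are uniformly bounded below near $\bar u$. Hence the multiplier $\lambda$ associated with $(a,u)\in\operatorname{gph}S_0$ is unique and Lipschitz continuous in $(a,u)$ near $(0,\bar u)$. Denote its reference value by $\bar\lambda$, and consider the system

$$a=\nabla h(u)+\nabla g(u)^*\lambda,\qquad\lambda\in\partial\varphi(g(u)+b) \tag{10}$$

with parameter $(a,b)$. Assuming that $S_0$ is Lipschitz-like, we show that the solution map of (10) is Lipschitz-like. Assertion (i), followed by restriction to $b=0$, then gives the required localization.

Put $H:=\nabla^2(h+\langle\bar\lambda,g\rangle)(\bar u)$ and $J:=\nabla g(\bar u)$. Take $(u,\lambda,a,b)$ satisfying (10) near the reference point, and a small $e=(e_1,e_2)\in U^*\times V$. By surjectivity of $J$, there are $\tilde u$ near $\bar u$ and $\xi\in U$ with
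$$g(\tilde u)=g(u)+b,\qquad J\xi=-e_2,\qquad\|\xi\|=O(\|e\|).$$
Then $\tilde u\in S_0(\tilde a)$ for $\tilde a:=\nabla h(\tilde u)+\nabla g(\tilde u)^*\lambda$. Choose $\tilde u'\in S_0(\tilde a+e_1-H\xi)$, with multiplier $\lambda'$, so that
$$\|\tilde u'-\tilde u\|+\|\lambda'-\lambda\|=O(\|e\|).$$
All constants here are uniform near the reference point. Define
$$u':=u+\xi+\tilde u'-\tilde u,\quad a':=\nabla h(u')+\nabla g(u')^*\lambda',\quad b':=g(\tilde u')-g(u').$$
Then $(u',\lambda',a',b')$ satisfies (10). Up to errors that are arbitrarily small multiples of $\|e\|$, strict differentiability gives
$$a'-a\approx H\xi+\big[H(\tilde u'-\tilde u)+J^*(\lambda'-\lambda)\big]\approx e_1,\qquad b'-b\approx-J\xi=e_2.$$
Since (10) defines a closed set, (F3) applies. $\square$

In finite dimensions, Theorem 4.1 can be combined with the dichotomy of Section 3. The conic structure is then needed only in a limit at the reference point.

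**Corollary 4.4 (potentials with a conic second subderivative).** *Let $\psi\colon\mathbb R^n\to\overline{\mathbb R}$ be prox-regular, subdifferentially continuous, and twice epi-differentiable at $\bar y$ for $\bar q$. Suppose its second subderivative there is the sum of a quadratic form and the indicator function of a closed convex cone. If $(\partial\psi)^{-1}$ is Lipschitz-like around $(\bar q,\bar y)$, then it has a Lipschitzian localization there.*

**Proof.** Let $A$ be the symmetric matrix of the form and $K$ the cone. By [20, Theorem 13.40], $\partial\psi$ is proto-differentiable at this point, and its derivative is the subdifferential of half the second subderivative. Hence $T:=(A+N(\cdot;K))^{-1}$ is a tangent map of $(\partial\psi)^{-1}$.

Rescaling (4) and passing to the limit shows that $T$ is Lipschitz-like around the origin. By Theorem 4.1 and positive homogeneity, $T$ is single-valued. Corollary 3.3 applies. $\square$

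Unlike the setting of [16], this corollary involves no definability assumption. It also assumes no reducibility or directional differentiability at neighboring points.

We now give verifiable conditions in a Hilbert space $Y=Z=H$. By Theorem 4.2, it suffices to consider (9). We may assume that $\Omega$ has dense span. Otherwise, replace $H$ by $\overline{\operatorname{span}}\,\Omega$ and $A$ by its compression to that subspace; the orthogonal component of $q$ does not affect the solutions.

**Theorem 4.5 (positivity criterion for Lipschitzian stability).** *Let $\Omega\subset H$ be closed and convex, contain the origin, and have dense span. Let $A$ be bounded and self-adjoint. Then $S_A$ is Lipschitz-like around $(0,0)$ if and only if $A$ is invertible and there are $c,\delta>0$ such that*

$$\langle A^{-1}(v_1-v_2),v_1-v_2\rangle+\langle v_1-v_2,y_1-y_2\rangle\ge c\|v_1-v_2\|^2 \tag{11}$$

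*whenever $v_i\in N(y_i;\Omega)$ and $\|y_i\|,\|v_i\|\le\delta$ for $i=1,2$. In this case $\|A^{-1}\|\le\operatorname{lip}S_A(0,0)$.*

**Proof.** Suppose $S_A$ is Lipschitz-like with modulus $\ell$, and let $s$ be its localization from Theorem 4.1. For small $y_1,y_2\in\Omega$ we have $s(Ay_i)=y_i$, so
$$\|y_1-y_2\|\le\ell\|A(y_1-y_2)\|.$$
Positive multiples of such differences fill $\operatorname{span}\Omega$. Thus $A$ is bounded below. Being self-adjoint, it has an inverse $B$ with $\|B\|\le\ell$.

For small $u\in H$, put $y(u):=s(Au)$ and $v(u):=A(u-y(u))$. This is the unique small pair satisfying
$$u=y+Bv,\qquad v\in N(y;\Omega).$$
Both components are Lipschitz continuous in $u$; let $L>0$ be a Lipschitz constant for $v(\cdot)$. Define
$$E(u):=\tfrac12\langle Au,u\rangle-\omega(Au,y(u))=\tfrac12\langle Bv(u),v(u)\rangle.$$
By (6), the function $q\mapsto\omega(q,s(q))$ has gradient $s(q)$. Hence $\nabla E(u)=v(u)$. Both $E$ and $\nabla E$ vanish on $\Omega$ near the origin.

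*We first show that $E\ge0$.* Fix a small $y\in\Omega$, a normal $v\in N(y;\Omega)$, and $\varepsilon>0$. By density, there is a vector
$$d=\alpha(c_1-c_2),\qquad\alpha>0,\quad c_1,c_2\in\Omega,$$
with $\|d-Bv\|\le\varepsilon$. For small $t>0$, consider the segment from $y+td$ to
$$y+td+t\alpha(c_2-y)=y+t\alpha(c_1-y)\in\Omega.$$
At each point $u$ of this segment, both $v(u)$ and $y(u)-y$ have norm $O(t)$. Therefore
$$\langle\nabla E(u),c_2-y\rangle\le\langle v(u),y(u)-y\rangle=O(t^2).$$
Since $E$ vanishes at the endpoint, integration gives $E(y+td)\ge-O(t^3)$. Using $\nabla E(y)=0$ and the Lipschitz continuity of $\nabla E$, we obtain
$$\tfrac12t^2\langle Bv,v\rangle=E(y+tBv)\ge-Lt^2\varepsilon(\|Bv\|+\varepsilon)-O(t^3).$$
Divide by $t^2$, let $t\downarrow0$, and then let $\varepsilon\downarrow0$. This gives $\langle Bv,v\rangle\ge0$, so $E\ge0$ near the origin.

*Next we show that $E$ is convex near the origin.* Fix small $u,u'$, and write $y=y(u)$ and $v=v(u)$. For $t\in[0,1]$ put
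$$u_t:=u'-(1-t)Bv,\qquad\beta(t):=E(u_t)-t\langle v,u_t-y\rangle+\tfrac12t^2\langle Bv,v\rangle.$$
The symmetry of $B$ yields
$$\beta'(t)=\langle v,Bv(u_t)-u_t+y\rangle=\langle v,y-y(u_t)\rangle\ge0.$$
Consequently,

$$E(u')-E(u)-\langle v,u'-u\rangle=\beta(1)\ge\beta(0)=E(u_0)\ge0. \tag{12}$$

Now take small pairs $(y_i,v_i)$ with $v_i\in N(y_i;\Omega)$, and put $p_i:=y_i+Bv_i$. By (12), $p_1$ minimizes $E-\langle v_1,\cdot\rangle$ on a fixed neighborhood of the origin. Comparison with the point $p_2-(v_2-v_1)/L$ gives
$$E(p_2)-E(p_1)-\langle v_1,p_2-p_1\rangle\ge\frac{\|v_2-v_1\|^2}{2L}.$$
Adding the inequality with the indices interchanged gives (11) with $c=1/L$.

*Conversely*, assume that $B=A^{-1}$ exists and that (11) holds. For $t\ge0$ put
$$G_t:=B+tI+N(\cdot;\Omega)^{-1}.$$
For $t>\|B\|$, this operator is maximal monotone and strongly monotone. Its inverse is therefore everywhere defined, single-valued, and Lipschitz continuous.

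By (11), any Lipschitzian localization of $G_t^{-1}$ around $(0,0)$ has constant at most $1/c$ on a smaller neighborhood. Fact (F2) then allows us to decrease $t$ by any amount up to $c/2$ while keeping a Lipschitzian localization. After finitely many steps we reach $t=0$.

Finally, $y\in S_A(q)$ if and only if $y=Bq-Bv$ for some $v\in G_0^{-1}(Bq)$. Hence $S_A$ has a Lipschitzian localization around $(0,0)$. $\square$

Thus $A$ may be indefinite, but stability forces the dual system, written in the multipliers, to be locally strongly monotone. For cones the condition becomes linear. The next result extends Robinson's criterion [19] for symmetric normal maps over polyhedra in $\mathbb R^n$.

**Corollary 4.6 (criterion and exact bound for arbitrary cones).** *Let $\Omega=K$ be a closed convex cone with dense span in a Hilbert space $H$, and let $A$ be bounded and self-adjoint. Put $\Lambda:=K\cap(-K)$, and let $A_\Lambda$ be the compression of $A$ to $\Lambda$. Then $S_A$ is Lipschitz-like around $(0,0)$ if and only if $A$ is invertible and, for some $c>0$,*

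$$\langle A^{-1}v,v\rangle\ge c\|v\|^2\quad\text{for all } v\in\Lambda^\perp. \tag{13}$$

*In this case $S_A$ is single-valued and Lipschitz continuous on $H$, the operator $A_\Lambda$ is invertible, and*

$$\operatorname{lip}S_A(0,0)=\max\{\|A^{-1}\|,\|A_\Lambda^{-1}\|\}, \tag{14}$$

*where the second term is zero if $\Lambda=\{0\}$.*

**Proof.** Let $K^\circ$ be the polar cone. All normals to $K$ belong to $K^\circ$, and $K^\circ-K^\circ$ is dense in $\Lambda^\perp$. Thus (11) with $y_1=y_2=0$ implies (13). Conversely, (13) and the monotonicity of the normal cone mapping imply (11). The global assertion follows from Theorem 4.1 by homogeneity, and $\ell:=\operatorname{lip}S_A(0,0)$ is the global Lipschitz constant.

Put $B:=A^{-1}$, let $P$ be the orthogonal projection onto $\Lambda^\perp$, and let $B_0:=PB|_{\Lambda^\perp}$. By (13), $B_0$ is positive and invertible. The operator
$$R:=B-BB_0^{-1}PB$$
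satisfies $PR=0$ and $(I-P)AR=I-P$. Hence the self-adjoint operator $A_\Lambda$ is surjective, so it is invertible, and $R=A_\Lambda^{-1}(I-P)$.

For $y\in\Lambda$ and $v_1,v_2\in K^\circ$, we have $S_A(Ay+v_1)=y$ and $S_A(v_2)=0$. By density,
$$\|y\|\le\ell\operatorname{dist}(Ay;\Lambda^\perp)=\ell\|A_\Lambda y\|.$$
Together with Theorem 4.5, this shows that $\ell\ge m$, where $m$ is the right-hand side of (14).

For the reverse inequality, let $q,y,v$ denote the differences of the parameters, solutions, and multipliers at two points of the graph. Then $y=Bq-Bv$, $v\in\Lambda^\perp$, and $\langle v,y\rangle\ge0$. Hence
$$0\le\langle B_0v,v\rangle\le\langle PBq,v\rangle.$$
The Cauchy–Schwarz inequality for $B_0$ now gives $\langle PBq,v\rangle\le\langle B_0^{-1}PBq,PBq\rangle$. Since $\langle q,y\rangle=\langle Bq,q\rangle-\langle PBq,v\rangle$, we get
$$\langle Rq,q\rangle\le\langle q,y\rangle\le\langle Bq,q\rangle.$$
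In particular, $|\langle q,y\rangle|\le m\|q\|^2$.

By (6), $S_A$ is a gradient. Thus $S_A+mI$ is the gradient of a convex function, and $\langle y+mq,q\rangle\le2m\|q\|^2$. Such a gradient is $1/(2m)$-cocoercive by [3, Theorem 18.15], that is,
$$\|y+mq\|^2\le2m\langle y+mq,q\rangle.$$
This is equivalent to $\|y\|\le m\|q\|$, which proves (14). $\square$

For example, let $K$ be the cone of nonnegative functions in $H^k_0$ on a bounded domain, or the cone of positive semidefinite Hilbert–Schmidt operators. These cones are pointed and have dense span in the respective spaces of functions and self-adjoint operators. For self-adjoint $A$, the mapping $S_A$ is therefore Lipschitz-like around $(0,0)$ exactly when $A$ is coercive, and its exact bound is then $\|A^{-1}\|$.

**Remark 4.7 (the role of the assumptions).** Symmetry is needed in Theorem 4.1. If $\Omega=H=\ell^2$ and $A$ is the left shift, then $S_A$ is globally Lipschitzian and all its values are lines.

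The assumption of a zero multiplier, or of reducibility, cannot simply be dropped either. The counterexample of Ma and Sun [14, Section 5] has a gradient base and a closed convex set in $\mathbb R^3$.

Nor can the indicator function of $\Omega$ be replaced by a general convex potential. The function in Remark 3.5 is the difference of a convex function and a quadratic one.

Finally, Theorem 3.4 does not decide whether the solutions of a Lipschitz-like potential system in $\mathbb R^n$ must be isolated at the exceptional parameters. It also leaves open the question raised in [10] of whether a local minimizer can belong to the branching set.
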